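\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{An Elementary Proof of the Asymptotic Bhattacharyya Bound\\ for Heavy-Tailed Renewal Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rong and Solo used Tauberian theory to find the decay of the Bhattacharyya bound for classifying renewal processes with regularly varying inter-event times. We give a short proof of their theorem under the same hypotheses. The Bhattacharyya coefficient is the probability that a rejection sampler is still running when the observation ends, and a union bound estimates this probability. All tail indices are treated at once, and no theorem on transforms, renewal equations or heavy tails is used.
\end{abstract}

\section{Introduction}
Deciding which of two point process models produced a record of events is a basic task in the analysis of spike trains \cite{Pawlak} and spatial patterns \cite{Chol}. To choose a recording length, one must know how fast the probability of a wrong decision decays.

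Rong and Solo \cite{RS21} approached this question through the Bhattacharyya bound (BB), and Pawlak et al.\ \cite{Pawlak} gave other bounds by martingale methods. For renewal processes, the BB decays exponentially if the inter-event times (IETs) have moment generating functions \cite{RS24a}. For regularly varying IETs it decays almost as a power, and its exact asymptotic form is the main theorem of \cite{RS24}.

The only proof of that theorem known to us is the original one. It passes to Laplace transforms and back by Karamata's Tauberian theorem. It separates three ranges of the tail index, and it needs four auxiliary lemmas to control derivatives of the transforms, whose order grows with the index.

Here we prove the theorem directly from the likelihood. We write the BB in terms of the tail of one stopped sum, and we bound that tail by listing three ways in which the sum can be large.

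The ingredients have the following sources. The density $q$ used below and the inequality $p\le q$ are from \cite{RS24}, and we rederive them in one line. The Pareto simulations there already reweight paths drawn from $q$, and representing such coefficients as expectations is familiar from the theory of Hellinger processes \cite{JS}. Rejection sampling is due to von Neumann \cite{vN}. Our estimate is a form of the classical principle of one big jump \cite[Section VIII.8]{Feller}. Once the stopped sum is identified, its tail also falls within the theory of random stopping \cite{GM}, \cite[Section 7]{DFK} and of random difference equations \cite{Grin,Grey}. We invoke none of those results. Our contribution is the reduction, and the observation that a union bound then finishes the proof.

Section \ref{pre} sets up the classification problem. Section \ref{BB} states the stopped-sum representation. Section \ref{hvy} states a finite-time estimate and the main theorem. Section \ref{ex} applies the estimate to Pareto IETs, and Section \ref{con} concludes. The complete proof is in the Appendix.

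\section{Classification of Renewal Processes}\label{pre}
The model is that of \cite{RS24}.

\subsection{Renewal Processes}
In class $k\in\{1,2\}$ the IETs are independent and positive, with density $p_k$ and survivor function $S_k(x)=\int_x^\infty p_k(u)du$. A record of $n$ events up to time $T$ is a point $t_1^n$ of $R_n(T)=\{0<t_1<\dots<t_n<T\}$. With $t_0=0$, its likelihood is
\[
\mathcal L_k(t_1^n,n)=S_k(T-t_n)\prod_{r=1}^n p_k(t_r-t_{r-1}).
\]
For $n=0$ the product is $1$, and an integral over $R_0(T)$ means the value of the integrand.

\subsection{Likelihood Classification and the Misclassification Error}
Given priors $\pi_1,\pi_2$, the Bayes rule selects the class with the larger $\pi_k\mathcal L_k$. It errs with probability
\[
P_e(T)=\sum_{n\ge0}\int_{R_n(T)}\min\{\pi_1\mathcal L_1,\pi_2\mathcal L_2\}\,dt_1^n .
\]
The two IET distributions are taken to be different. This is implicit in \cite{RS24}, whose asymptotic formula is undefined otherwise. We also take $S_k(x)>0$ for all $x$, which is automatic under Assumption A1 below.

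\section{The Point Process Bhattacharyya Bound}\label{BB}
Put
\[
p=\sqrt{p_1p_2},\qquad G=\sqrt{S_1S_2},\qquad c=\int_0^\infty p(x)dx .
\]
These are $p_{12},G_{12},c_{12}$ in \cite{RS24}. We have $c<1$, because $1-c=\frac12\int(\sqrt{p_1}-\sqrt{p_2})^2$. The BB is the inequality $P_e(T)\le\sqrt{\pi_1\pi_2}\,B(T)$, where
\begin{equation}\label{B}
B(T)=\sum_{n\ge0}\int_{R_n(T)}\sqrt{\mathcal L_1\mathcal L_2}\,dt_1^n
=\sum_{n\ge0}\int_{R_n(T)}G(T-t_n)\prod_{r=1}^n p(t_r-t_{r-1})\,dt_1^n .
\end{equation}

The function $G$ is locally absolutely continuous and decreases from $1$ to $0$, so it is the survivor function of a density $q$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{q}
q=-G'=\frac{p_1S_2+p_2S_1}{2\sqrt{S_1S_2}}\ \ge\ \sqrt{p_1p_2}=p .
\end{equation}

We can therefore run the following sampler. Draw $X_1,X_2,\dots$ from $q$, and \emph{accept} the $r$-th draw with probability $p(X_r)/q(X_r)$, all rounds being independent. Then
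\begin{equation}\label{acc}
\Pr[X_r>x]=G(x),\qquad \Pr[X_r\in dx,\ X_r\text{ accepted}]=p(x)dx .
\end{equation}
Let $\tau$ be the index of the first rejected draw. Since $\Pr[\tau>n]=c^n$, it is finite almost surely.

\begin{theorem}\label{rep}
Let $W=X_1+\dots+X_\tau$. Then $B(T)=\Pr[W>T]$ for every $T>0$.
\end{theorem}

Note that $W$ includes the rejected draw, and that $\tau$ need not be independent of the $X_r$.

\section{Asymptotic Bhattacharyya Bound}\label{hvy}
We now give the tail assumption, the estimate that takes the place of the Tauberian theorem, and the main result.

\medskip\noindent
{\bf Definition 1.} We write $f\sim g$ if $f(x)/g(x)\to1$ as $x\to\infty$. An eventually positive function $L$ is \emph{slowly varying} if $L(ax)\sim L(x)$ for each $a>0$.

\medskip\noindent
{\bf Assumption A1.} For $k=1,2$ there are $\rho_k>0$ and a slowly varying $L_k$ such that $S_k(x)\sim x^{-\rho_k}L_k(x)$.

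\medskip
The estimate holds at finite times and does not need A1.

\begin{theorem}\label{fin}
Let $c_T=\int_0^Tp(x)dx$. For every integer $m\ge1$ and every $h>0$ with $mh<T$,
\begin{equation}\label{sand}
\frac{G(T)}{1-c_T}\ \le\ B(T)\ \le\ \frac{G(T-mh)}{1-c}+m^2G(h)^2+c^m .
\end{equation}
\end{theorem}

\begin{theorem}[Rong and Solo {\cite[Theorem 3]{RS24}}]\label{main}
Assume A1, and put $\rho=(\rho_1+\rho_2)/2$ and $L=\sqrt{L_1L_2}$. Then $L$ is slowly varying and, as $T\to\infty$,
\[
B(T)\sim B_*(T)=\frac{T^{-\rho}L(T)}{1-c}.
\]
\end{theorem}

The Appendix proves the three theorems in order. The sampler explains the constant: it makes $1/(1-c)$ draws on average, and each draw has probability $G(T)$ of outlasting the whole observation.

The textbook treatment of heavy-tailed geometric sums first finds the tail of every $n$-fold convolution, and then sums over $n$ using Kesten's uniform bound (see \cite[Section 1]{DFK}). Neither step is needed here. Under A1, one explicit choice of $m$ and $h$ makes the two sides of (\ref{sand}) asymptotically equal.

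\section{Pareto Example}\label{ex}
The finite-time estimate also gives a rate of convergence. Let $S_k(x)=(\alpha_k/x)^{\rho_k}$ for $x\ge\alpha_k$, where $0<\alpha_1\le\alpha_2$, and put $A=\alpha_1^{\rho_1/2}\alpha_2^{\rho_2/2}$. For $T\ge\alpha_2$,
\[
G(T)=AT^{-\rho},\qquad c=\frac{\sqrt{\rho_1\rho_2}}{\rho}\,G(\alpha_2),\qquad c-c_T=\frac{\sqrt{\rho_1\rho_2}}{\rho}\,G(T).
\]
Take $\kappa=\rho/(1+2\rho)$, $h=T^{1-\kappa}$ and $m=\lceil\ln^2T\rceil$. For large $T$ we have $mh/T=mT^{-\kappa}$ and $G(h)^2/G(T)=AT^{-\kappa}$, while $c^m$ decays faster than any power of $T$. Hence (\ref{sand}) gives
\[
B(T)=\frac{AT^{-\rho}}{1-c}\Big(1+O\big(T^{-\kappa}\ln^4T\big)\Big).
\]
We do not claim that this rate is sharp.

\section{Conclusions}\label{con}
The Bhattacharyya coefficient of two renewal processes is the survivor function of a sum stopped at its first rejected term. This identity and a union bound give the theorem of Rong and Solo for all positive tail indices, together with explicit bounds at finite times. The last step of our proof uses the power-like decay of $G$, so we make no claim about general subexponential IETs.

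\section*{Appendix. Proof of the Main Theorem}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent{\bf Step 1: The stopped sum.}

\noindent{\it Proof of Theorem \ref{rep}.}
Let $V_n=X_1+\dots+X_n$, with $V_0=0$. The event $\{W>T\}$ is the disjoint union, over $n\ge0$, of the events
\[
\{\text{the first $n$ draws are accepted},\quad V_n\le T,\quad X_{n+1}>T-V_n\}.
\]
By independence and (\ref{acc}), the $n$-th event has probability equal to the $n$-th term of (\ref{B}), where $t_r$ is the value of $V_r$. \hfill$\square$

\medskip\noindent{\bf Step 2: The union bound.}

\noindent{\it Proof of Theorem \ref{fin}.}
If the first $n$ draws are accepted and are each at most $T$, and $X_{n+1}>T$, then $W>T$. For $n\ge0$ these events are disjoint and have probabilities $c_T^nG(T)$. Summing gives the lower bound.

For the upper bound, $W>T$ forces at least one of the following events.
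\begin{itemize}
\item[(a)] $X_r>T-mh$ for some $r\le\tau$. Since $\{\tau\ge r\}$ depends only on the first $r-1$ rounds, this has probability at most $\sum_{r\ge1}c^{r-1}G(T-mh)=G(T-mh)/(1-c)$.
\item[(b)] At least two of $X_1,\dots,X_m$ exceed $h$. This has probability at most $m^2G(h)^2$.
\item[(c)] $\tau>m$. This has probability $c^m$.
\end{itemize}
Indeed, if all three fail, then $W$ has at most $m$ terms, the largest is at most $T-mh$, and the others are each at most $h$. So $W\le T$. \hfill$\square$

\medskip\noindent{\bf Step 3: The limit.}

\noindent{\it Proof of Theorem \ref{main}.}
Taking geometric means in Definition 1 and A1 shows that $L$ is slowly varying and $G(x)\sim x^{-\rho}L(x)$. Thus $G(ax)/G(x)\to a^{-\rho}$ for each $a>0$. As $G$ is monotone, it follows that
\begin{equation}\label{rv}
G(T-y)\sim G(T)\ \text{ if }0\le y=o(T),\qquad\text{and}\qquad G(x)=x^{-\rho+o(1)} .
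\end{equation}
For the first relation, fix $0<a<1$. Eventually $1\le G(T-y)/G(T)\le G(aT)/G(T)\to a^{-\rho}$, and we let $a\uparrow1$. For the second, the increments of $\log_2G(2^j)$ tend to $-\rho$, so $\log_2G(2^j)=-\rho j+o(j)$, and monotonicity covers $2^j\le x\le2^{j+1}$.

Now take $m=\lceil\ln^2T\rceil$ and $h=T^{2/3}$ in (\ref{sand}). Since $mh=o(T)$ and $\rho>0$, (\ref{rv}) gives
\[
G(T-mh)\sim G(T),\qquad m^2G(h)^2=T^{-4\rho/3+o(1)}=o(G(T)).
\]
Also $c^m=o(G(T))$, because $c^m$ decays faster than any power of $T$. Finally, $c_T\to c$. Both sides of (\ref{sand}) are therefore asymptotic to $G(T)/(1-c)\sim B_*(T)$. \hfill$\square$

\end{document}
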